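# Restarting the Proportional-Integral Projected Gradient Method: Divergence and the Critical Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proportional-integral projected gradient method (PIPG) solves strongly convex conic problems with step sizes that depend on an iteration counter. In the experiments of its authors, it performs best when the counter is reset to one every $T$ iterations. We show that this heuristic can diverge. Let $\kappa$ be the condition number of the objective. For every period between constant multiples of $\kappa^{1/3}$ and $\kappa^{8/7}$, the iterates grow geometrically on some quadratic program in two variables. The exponent $8/7$ is sharp: once $T$ exceeds a universal multiple of $\kappa^{8/7}$, the heuristic converges on every conic problem that has a saddle point. Resetting the counter to $\lceil\kappa\rceil$ makes every restart rule safe, and no smaller fixed fraction of $\kappa$ does so.

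## 1 Introduction

We study conic optimization problems of the form

$$
\underset{z}{\text{minimize}}\ \ f(z)\qquad\text{subject to}\quad Hz-g\in\mathbb K,\quad z\in\mathbb D, \tag{1}
$$

where $f$ is $\mu$-strongly convex and $\lambda$-smooth, $\mathbb K$ is a closed convex cone, and $\mathbb D$ is a closed convex set. We write $\kappa=\lambda/\mu$.

Yu, Elango, Topcu and Açıkmeşe [18] introduced PIPG for this problem. Its dual step size grows linearly with an iteration counter. This yields an $O(1/k^2)$ primal-dual gap and an $O(1/k^3)$ squared constraint violation for averaged iterates. Their best numerical results, however, come from a variant that periodically resets the counter to one, and they ask whether better restart heuristics exist.

A more basic question seems not to have been asked: *does this variant converge, and how long must its period be?* Existing restart theory does not answer it. The reset changes the step sizes abruptly, and no averaging or anchoring accompanies the change.

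We prove the following results, summarized in Table 1.

1. The variant can diverge for every period between constant multiples of $\kappa^{1/3}$ and $\kappa^{8/7}$.
2. It converges for every period above a universal multiple of $\kappa^{8/7}$, for arbitrary $\mathbb K$ and $\mathbb D$ and without any error bound. The smallest period beyond which restarting is always safe is therefore $\Theta(\kappa^{8/7})$.
3. If the counter is reset to $\lceil\kappa\rceil$, then restarts at arbitrary times are safe. This reset value is asymptotically the smallest possible, including its constant.

**Table 1.** Restarted PIPG. The constants $C_1$ and $C_2$ are universal.

| Counter reset to | Restart times | Behavior |
|---|---|---|
| $1$ | period in $[C_1\kappa^{1/3},\ \kappa^{8/7}/C_1]$ | can diverge (Theorem 1) |
| $1$ | period at least $C_2\kappa^{8/7}$ | converges (Theorem 2) |
| at most $(1-\epsilon)\kappa$, with $\kappa$ large | when the counter reaches $\lceil\kappa\rceil$ | can diverge (Theorem 1) |
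| at least $\kappa$ | arbitrary | converges (Theorem 3) |

Section 2 fixes notation and reviews restart schemes. Section 3 states the results, Section 4 interprets them for optimal control, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 Preliminaries and related work

### 2.1 Notation and preliminaries

All spaces are finite-dimensional and Euclidean. We write $\pi_{\mathbb D}$ and $N_{\mathbb D}$ for the projection onto $\mathbb D$ and its normal cone, and $\mathbb K^\circ$ for the polar cone of $\mathbb K$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants.

The Lagrangian of (1) is $L(z,w)=f(z)+\langle Hz-g,w\rangle$. Its saddle points on $\mathbb D\times\mathbb K^\circ$ are the zeros of

$$
\mathcal F(z,w)=\big(\nabla f(z)+H^\top w+N_{\mathbb D}(z)\big)\times\big(g-Hz+N_{\mathbb K^\circ}(w)\big),
$$

which has a closed graph. We call $\mathcal F$ *metrically subregular* at a saddle point if, for some $c$,

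$$\operatorname{dist}\big((z,w),\mathcal F^{-1}(0)\big)\le c\operatorname{dist}\big(0,\mathcal F(z,w)\big)$$

near that point. This holds at every saddle point when $f$ is quadratic and $\mathbb D$ and $\mathbb K$ are polyhedral [16].

We use two standard facts about a convex $\lambda$-smooth function [13, Thm. 2.1.5]. The map $z\mapsto\lambda z-\nabla f(z)$ is $\lambda$-Lipschitz, and

$$\langle\nabla f(z)-\nabla f(z'),z-z'\rangle\ge\|\nabla f(z)-\nabla f(z')\|^2/\lambda .$$

### 2.2 Related work

#### 2.2.1 Restarted gradient methods

Restarting is a standard way to improve accelerated gradient methods [14]. Fercoq and Qu [8] showed that, under quadratic growth, any restart frequency gives linear convergence. Theorem 1 shows that PIPG lacks this robustness.

#### 2.2.2 Restarted primal-dual methods

PIPG is closely related to the primal-dual hybrid gradient method [4, 5]. Applegate et al. [1] and Fercoq [7] restart the constant-step method from an average, and prove linear convergence under sharpness or an error bound. Aybat and Wang [3] restart an accelerated method that returns weighted averages, and obtain linear convergence for nonlinear conic programs under metric subregularity. Restarts of other accelerated splittings and of Halpern iterations are analyzed in [12] and [11].

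Restarts also appear as a heuristic in [17, 18]. We know of no convergence theorem or counterexample for the counter reset used in [18].

#### 2.2.3 Sources of the techniques

Our counterexample is a parametric resonance, analyzed through an adiabatic invariant [2]. Our convergence proof sums inequalities between all pairs of iterates, as in performance estimation [6] and the theory of Zames–Falb multipliers [10, 19]. We build the weights of this sum by a discrete Liouville–Green approximation [15].

## 3 Restarted proportional-integral projected gradient method

Fix $\sigma>0$ with $\sigma\ge\|H\|^2$. The step sizes of [18, Thm. 2] are

$$
\alpha^j=\frac{2}{(j+1)\mu+2\lambda},\qquad \beta^j=\frac{(j+1)\mu}{2\sigma}.
$$

**Algorithm 1** (Restarted PIPG). Given integers $1\le j_0\le T$ and an initial pair $(z,v)$, repeat the following *epoch*. For $j=j_0,\dots,T$:

1. $w\leftarrow\pi_{\mathbb K^\circ}[v+\beta^j(Hz-g)]$
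2. $z^+\leftarrow\pi_{\mathbb D}[z-\alpha^j(\nabla f(z)+H^\top w)]$
3. $v\leftarrow w+\beta^jH(z^+-z)$, and then $z\leftarrow z^+$

The heuristic of [18] is the case $j_0=1$. We say that the iterates *converge* if $(z,w)$ and $(z,v)$ tend to the same saddle point.

**Assumption 1.** The function $f$ is $\mu$-strongly convex and $\lambda$-smooth with $0<\mu\le\lambda$. The set $\mathbb D$ and the cone $\mathbb K$ are closed and convex. The Lagrangian has a saddle point $(z^\star,w^\star)$.

Divide $f$ by $\mu$, divide $(H,g)$ by $\sqrt\sigma$, and multiply $(v,w)$ by $\sqrt\sigma/\mu$. From now on we may therefore assume $\mu=\sigma=1$, $\lambda=\kappa$ and $\|H\|\le1$. Put

$$\beta_i=(i+1)/2,\qquad m_i=\kappa+\beta_i .$$

Within an epoch, the step with counter $i$ reads

$$
\begin{aligned}
w_i&=\pi_{\mathbb K^\circ}[v_{i-1}+\beta_i(Hz_{i-1}-g)],\\
z_i&=\pi_{\mathbb D}[z_{i-1}-(\nabla f(z_{i-1})+H^\top w_i)/m_i],\\
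v_i&=w_i+\beta_iH\Delta z_i,
\end{aligned}\tag{2}
$$

where $\Delta z_i=z_i-z_{i-1}$. Let $p_i=\beta_iH\Delta z_i$ and $q_i=w_i-v_{i-1}$, so that $\Delta v_i=p_i+q_i$. Define

$$
\begin{aligned}
E_i&=\|q_i\|^2+\beta_i^2\|\Delta z_i\|^2, & \ell_i&=2L(z_i,w_i)+\beta_i\|\Delta z_i\|^2,\\
e_i&=E_i-\|p_i\|^2\ge\|q_i\|^2, & V_i&=\|v_i-w^\star\|^2+\beta_i(m_i+1)\|z_i-z^\star\|^2 .
\end{aligned}
$$

Our first lemma is a version of [18, Lem. 1] in which the primal and dual halves are kept apart.

**Lemma 1.** *Under Assumption 1, for all $z\in\mathbb D$ and $w\in\mathbb K^\circ$,*

$$
\ell_i-2L(z,w_i)\le(m_i-1)\|z_{i-1}-z\|^2-m_i\|z_i-z\|^2, \tag{3}
$$

$$
2L(z_i,w)-\ell_i\le\big(\|v_{i-1}-w\|^2-\|v_i-w\|^2-e_i\big)/\beta_i, \tag{4}
$$

$$
V_{i+1}+e_{i+1}+\tfrac12\big(i-\kappa+\tfrac32\big)\|z_i-z^\star\|^2\le V_i. \tag{5}
$$

*Proof.* See Appendix A.

Inequality (5) allows $V_i$ to grow while the counter is below $\kappa$. This growth does occur. For $0<s<1$, consider

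$$
\underset{x,y\in\mathbb R}{\text{minimize}}\ \ \tfrac12(x^2+\kappa y^2)\qquad\text{subject to}\quad sx=0,\quad y=0. \tag{6}
$$

Here $\mu=1$, $\lambda=\kappa$ and $\sigma=\|H\|^2=1$ are exact. The two coordinates decouple. Writing $z_i$ and $v_i$ for the first coordinates, (2) becomes

$$
z_i=\Big(1-\frac{1+\beta_is^2}{m_i}\Big)z_{i-1}-\frac{s}{m_i}v_{i-1},\qquad v_i=v_{i-1}+\beta_isz_i. \tag{7}
$$

**Theorem 1.** *There is a universal constant $C_1$ with the following property. Suppose that either*

- *(a) $j_0=1$ and $C_1\kappa^{1/3}\le T\le\kappa^{8/7}/C_1$; or*
- *(b) $j_0\le(1-\epsilon)\kappa$ and $T=\lceil\kappa\rceil$, where $\epsilon\in(0,1)$ and $\kappa$ is large enough in terms of $\epsilon$.*

*Then, for some $s\in(0,1)$, the epoch map of Algorithm 1 on problem (6) has an eigenvalue of modulus greater than one. For every initial pair outside a hyperplane, the primal and the dual iterates are both unbounded.*

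*Proof.* See Appendix B.

**Remark 1.** The exponent can be explained informally. Solutions of (7) oscillate with squared amplitude roughly proportional to $\chi_i=\beta_i^{1/2}m_i^{-3/2}$, which rises until $i\approx\kappa$ and then falls. Let $T\ge\kappa$. Oscillations with $s^2\gg1/T$ are damped out within an epoch. The one with $s^2\approx1/T$ begins only at $N\approx(\kappa T)^{1/3}$, so it gains a factor $\chi_T/\chi_N\approx\kappa^{4/3}T^{-7/6}$ per epoch. This factor equals one at $T\approx\kappa^{8/7}$.

The main difficulty is to show that projections and nonquadratic objectives cannot make the threshold worse. The next lemma recovers the factor $\kappa^{4/3}T^{-7/6}$ without any spectral decomposition.

**Lemma 2.** *Let Assumption 1 hold and let $j_0=1$. Consider any epoch after the first, let $\rho^2$ be the value of $E_T$ in the preceding epoch, and put $D=V_{\lceil2\kappa\rceil}-\|v_T-w^\star\|^2$. There is a universal constant $C_3$ such that, whenever $\max\{3\kappa,C_3\}\le S\le T$,*

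$$
\min_{S/2\le i\le S}E_i\lesssim\Big(\frac{\kappa^{4/3}}{S^{7/6}}+S^{-1/3}+\exp\Big(-\frac{T}{8S}\Big)\Big)\rho^2+\frac{D}{\kappa S}. \tag{8}
$$

*Proof.* See Appendix C.

**Theorem 2.** *There is a universal constant $C_2$ such that, under Assumption 1, Algorithm 1 with $j_0=1$ and $T\ge C_2\kappa^{8/7}$ converges from every initial pair. If $\mathcal F$ is metrically subregular at the limit, the convergence is R-linear.*

*Proof.* See Appendix D.

Inequality (5) also suggests a remedy that costs nothing per iteration.

**Theorem 3.** *Let Assumption 1 hold. Run PIPG steps with counters $j_1,j_2,\dots$ that satisfy $j_k\ge\kappa$ and $j_{k+1}\le j_k+1$. Let $z^k$ be the primal output of step $k$. Then*

$$\sum_k\big(j_k-\kappa+\tfrac32\big)\|z^k-z^\star\|^2<\infty,$$

*and in particular $z^k\to z^\star$. If $j_k\not\to\infty$, the iterates converge. If $(j_k)$ is bounded and $\mathcal F$ is metrically subregular at the limit, the convergence is R-linear.*

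*Proof.* See Appendix E.

**Remark 2.** Theorem 3 covers every periodic or adaptive rule that starts the counter at $\lceil\kappa\rceil$ and resets it to that value. By Theorem 1(b), the condition $j_k\ge\kappa$ cannot be relaxed to $j_k\ge(1-\epsilon)\kappa$ for any fixed $\epsilon>0$.

## 4 Applications to constrained optimal control

### 4.1 An unstable control problem

The instability already occurs with a horizon of one step. Consider

$$
\underset{x_1,u_0\in\mathbb R^2}{\text{minimize}}\ \ \tfrac12x_1^\top\operatorname{diag}(1,\kappa)\,x_1+\tfrac12\|u_0\|^2\qquad\text{subject to}\quad x_1=x_0+\operatorname{diag}(1,b)\,u_0,
$$

where $b\ge1$, so that $\|H\|^2=1+b^2$. The error in the first coordinate of $(x_1-u_0)/\sqrt2$, together with the normalized error in the first multiplier, obeys (7) with $s^2=2/\sigma$. Taking $\sigma=1+b^2$ realizes every value of $s$ in Theorem 1.

The effect does not require an extreme condition number. As a numerical illustration, take $\kappa=100$, $b=3$, $\sigma=100/7$ and $T=30$. Thirty steps of (7) send $(0,1)$ to approximately $(-0.0001,-1.19)$. The error thus grows by about 19% per restart.

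### 4.2 The benchmark problems

The oscillating masses problem of [18] is a quadratic program with $\kappa=1$. Theorem 3 therefore gives linear convergence of the original heuristic on it, for every period. The quadrotor problem has $\kappa=5$. Under Assumption 1, Theorem 3 guarantees convergence on it when the counter is reset to $5$.

## 5 Conclusions

Resetting the PIPG counter to one is safe for all periods beyond a threshold of order $\kappa^{8/7}$, and this order is exact. Resetting it to $\lceil\kappa\rceil$ is always safe. Our results do not decide the behavior for periods below $C_1\kappa^{1/3}$. We have also not computed the universal constants or optimized the linear rates.

## Appendix A. Proof of Lemma 1

The two projections in (2) give

$$
-m_i\Delta z_i-\nabla f(z_{i-1})-H^\top w_i\in N_{\mathbb D}(z_i),\qquad Hz_i-g-\Delta v_i/\beta_i\in N_{\mathbb K^\circ}(w_i). \tag{A.1}
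$$

Smoothness and strong convexity yield

$$f(z_i)-f(z)\le\langle\nabla f(z_{i-1}),z_i-z\rangle+\tfrac\kappa2\|\Delta z_i\|^2-\tfrac12\|z_{i-1}-z\|^2 .$$

The first inclusion in (A.1) yields

$$2\langle\nabla f(z_{i-1})+H^\top w_i,z_i-z\rangle\le m_i\big(\|z_{i-1}-z\|^2-\|z_i-z\|^2-\|\Delta z_i\|^2\big).$$

Together they give (3). The second inclusion yields

$$
2\beta_i\big(L(z_i,w)-L(z_i,w_i)\big)\le2\langle\Delta v_i,w-w_i\rangle=\|v_{i-1}-w\|^2-\|v_i-w\|^2+\|p_i\|^2-\|q_i\|^2,
$$

which is (4).

Add (3) and (4) at $(z^\star,w^\star)$, and use $L(z_i,w^\star)-L(z^\star,w_i)\ge\frac12\|z_i-z^\star\|^2$. This gives

$$
V_i+e_i\le\|v_{i-1}-w^\star\|^2+\beta_i(m_i-1)\|z_{i-1}-z^\star\|^2. \tag{A.2}
$$

Since $\beta_i(m_i+1)-\beta_{i+1}(m_{i+1}-1)=\frac12(i-\kappa+\frac32)$, inequality (5) follows. ∎

For later use, put $a_i=\nabla f(z_i)-\nabla f(z_{i-1})-m_i\Delta z_i$ and $b_i=-\Delta v_i/\beta_i$. By (A.1),

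$$
(a_i,b_i)\in\mathcal F(z_i,w_i),\qquad\|a_i\|\le m_i\|\Delta z_i\|,\qquad\|b_i\|\le\sqrt{2E_i}/\beta_i. \tag{A.3}
$$

## Appendix B. Proof of Theorem 1

Put $\zeta_i=\sqrt{\beta_im_i}$, $\omega_i=s\sqrt{\beta_i/m_i}$ and $\chi_i=\zeta_i/m_i^2$. Note that $\omega_i$ is increasing. In the variables $y_i=(\zeta_iz_i,v_i)$, recursion (7) reads $y_i=A_iy_{i-1}$, where

$$
A_i=\begin{bmatrix}d_i&-\omega_i\\ \omega_id_i&1-\omega_i^2\end{bmatrix},\qquad d_i=\det A_i=\Big(1-\frac1{m_i}-\omega_i^2\Big)\frac{\zeta_i}{\zeta_{i-1}} .
$$

We first describe the motion of $y_i$.

**Lemma 3.** *Let $1\le N<T$ and $y_N\ne0$. Suppose that $\eta=1/(N\omega_N)+\omega_T$ is below a small universal constant. Then, for $N<i\le T$, the angle from $y_{i-1}$ to $y_i$ is $\omega_i(1+O(\eta))$. Moreover,*

$$\log\frac{\|y_T\|^2}{\|y_N\|^2}=\log\frac{\chi_T}{\chi_N}+O(\eta+T\omega_T^2).$$

*Proof.* As a function of real $i$, the quantity $1-\omega_i^2-d_i$ is $O(1/i)$ and has derivative $O(1/i^2)$. Since $1/i\le\eta\omega_i$,

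$$A_i=I+\omega_i\begin{bmatrix}0&-1\\1&0\end{bmatrix}+O(\eta\omega_i).$$

This proves the claim on angles. For $y=(x,v)$, define

$$Q_i(y)=\frac{\det[\,y,\ A_iy\,]}{\omega_i}=d_ix^2+v^2+\frac{1-\omega_i^2-d_i}{\omega_i}\,xv .$$

Then $Q_i(y_i)=d_iQ_i(y_{i-1})$ and $Q_i(y)=(1+O(\eta))\|y\|^2$. The coefficient of $xv$ has derivative $O(1/(i^2\omega_i))$, and $d_i$ has total variation $O(\omega_T^2+1/N)$ on $[N,T]$. The coefficients of $Q_i$ thus have total variation $O(\eta)$, so

$$\log\big(\|y_T\|^2/\|y_N\|^2\big)=\sum_{N<i\le T}\log d_i+O(\eta).$$

Finally, $m_i-1=m_{i-2}$ gives $\prod_{N<i\le T}(1-1/m_i)=m_{N-1}m_N/(m_{T-1}m_T)$. The estimate follows. ∎

*Proof of Theorem 1.* Start an epoch at $(z,v)=(0,1)$. It suffices to find $s$ for which $z_T=0$ and $|v_T|>1$. Then $v_T$ is an eigenvalue of the epoch map of (7). The determinant of this map lies in $(0,1)$, so its other eigenvalue is stable, and $v$ grows geometrically from every initial pair outside a line. By the first equation of (7), $z$ is then unbounded too.

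*Case (a).* Fix a small universal $\eta_0>0$ and then a large universal $M$. Put

$$s_0=\tfrac14\eta_0\min\{1,\sqrt{m_T}/T\},\qquad N=\lceil M(\kappa/s_0^2)^{1/3}\rceil,$$

and let $s\in[s_0,2s_0]$. Then $\omega_T\le\eta_0/2$, $T\omega_T^2\lesssim1$, and

$$
N\asymp\max\{\kappa^{1/3},T^{2/3}\}\ \text{ if }T\le\kappa,\qquad N\asymp(\kappa T)^{1/3}\ \text{ if }T\ge\kappa .
$$

If $C_1$ is large, hypothesis (a) forces $\kappa$ and $T/N$ to be as large as we wish, and also $N\le\kappa$. Hence $N\omega_N$ is comparable to $M^{3/2}$, with constants independent of $M$. Our choice of $M$ then gives $\eta\le\eta_0$.

For the steps $i\le N$, use the coordinates $(\zeta_Nz_i,v_i)$. Here $m_i\asymp\kappa$ and $1/m_i\le1/N\le\omega_N$, so each step matrix is $I+O(\omega_N)$. These steps rotate the state by $O(N\omega_N)=O(1)$ in total, and they leave $\|y_N\|\gtrsim1$.

The total rotation $\Theta(s)$ over the epoch is continuous in $s$. By Lemma 3,

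$$\Theta(2s_0)-\Theta(s_0)\ge\tfrac12(T-N)s_0\sqrt{\beta_N/m_N}-O(1)>\pi .$$

Some $s\in[s_0,2s_0]$ therefore gives $z_T=0$. For this $s$,

$$
v_T^2\gtrsim\frac{\chi_T}{\chi_N}\asymp\begin{cases}(T/N)^{1/2},&T\le\kappa,\\ \kappa^{4/3}T^{-7/6},&T\ge\kappa.\end{cases}
$$

Hence $|v_T|>1$ when $C_1$ is large.

*Case (b).* Suppose first that $j_0\le\kappa^{0.9}$. Repeat the argument above with $N$ replaced by $\max\{N,j_0-1\}$. The initial phase is now shorter or absent, and we obtain $v_T^2\gtrsim\kappa^{0.05}$.

If $j_0>\kappa^{0.9}$, take $N=j_0-1$ and $s_0=\kappa^{-3/4}$. As $\kappa\to\infty$, we have $\eta+T\omega_T^2\to0$ and $\Theta(2s_0)-\Theta(s_0)\to\infty$. So some $s$ gives $z_T=0$ and $v_T^2=(1+o(1))\chi_T/\chi_N$. Now $\chi_i$ is proportional to $x^{1/2}(x+2)^{-3/2}$ at $x=(i+1)/\kappa$, and this function is strictly increasing on $(0,1]$. Since $N+1\le(1-\epsilon)\kappa$, we get $|v_T|>1$ for large $\kappa$. ∎

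## Appendix C. Proof of Lemma 2

For the analysis only, continue (2) beyond $i=T$ without a reset. Extend $\beta$ and $m$ to real arguments by their defining formulas. Let $(z_0,w_0,v_0)$ be the final iterate of the preceding epoch. Then $\|v_0-w_0\|\le\rho$. Since $T\ge\kappa$, (A.3) and convexity give, for $z\in\mathbb D$ and $w\in\mathbb K^\circ$,

$$
L(z_0,w_0)-L(z,w_0)\lesssim\rho\|z-z_0\|,\qquad L(z_0,w)-L(z_0,w_0)\lesssim\frac\rho T\|w-w_0\|. \tag{C.1}
$$

We need two auxiliary lemmas.

**Lemma 4.** *Let $U_i=\|v_i-w_0\|^2/\beta_i+m_i\|z_i-z_0\|^2$. For $t\ge\sqrt\kappa$ and $1\le i\le t$,*

$$U_i+\frac{E_i}{\beta_i}\lesssim G(t):=\rho^2\frac{t^2}{m(t)}\Big(1+\frac tT\Big)^2 .$$

*Proof.* Add (3) and (4) at $(z_0,w_0)$ and use (C.1). This gives

$$U_i+e_i/\beta_i\le U_{i-1}+O\big(\rho\|z_i-z_0\|+\rho\|w_i-w_0\|/T\big).$$

Let $\bar U=\max_{0\le i\le t}U_i+\sum_{1\le i\le t}e_i/\beta_i$. Then $\|z_i-z_0\|\le(\bar U/m_i)^{1/2}$ and

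$$\|w_i-w_0\|\le\|v_{i-1}-w_0\|+\|q_i\|\le2(\beta_i\bar U)^{1/2}.$$

Summing over $i$ gives $\bar U\lesssim\rho^2+\rho\,\bar U^{1/2}\big(t/\sqrt{m(t)}+t^{3/2}/T\big)$. Hence

$$\bar U\lesssim\rho^2\big(1+t^2/m(t)+t^3/T^2\big)\lesssim G(t).$$

Finally, $E_i\lesssim\|\Delta v_i\|^2+\beta_i^2\|\Delta z_i\|^2\lesssim\beta_i(U_i+U_{i-1})$. ∎

**Lemma 5.** *For $i\ge2$,*

$$m_i\|\Delta z_i\|^2\le\kappa\|\Delta z_{i-1}\|^2+2(e_{i-1}+e_i)/\beta_i .$$

*Proof.* Apply the monotonicity of $N_{\mathbb D}$ to (A.1) at $i$ and $i-1$, and use $w_i-w_{i-1}=q_i+p_{i-1}$. This gives

$$
\begin{aligned}
m_i\|\Delta z_i\|&\le\|\kappa\Delta z_{i-1}-\nabla f(z_{i-1})+\nabla f(z_{i-2})\|+\beta_{i-1}\|(I-H^\top H)\Delta z_{i-1}\|+\|q_i\|\\
&\le\kappa\|\Delta z_{i-1}\|+\sqrt{e_{i-1}}+\sqrt{e_i}.
\end{aligned}
$$

Multiply by $2\|\Delta z_i\|$ and apply Young's inequality. ∎

Put $k_0=\lceil2\kappa\rceil$. By (5), $0\le V_i-\|v_T-w^\star\|^2\le D$ for $k_0\le i\le T$. Summing (5) also gives the first of the following bounds, and the second holds for $k_0\le i\le T$:

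$$
\begin{gathered}
\sum_{i=k_0}^Ti\|z_i-z^\star\|^2+T^2\|z_T-z^\star\|^2\lesssim D,\\
\big|\,\|v_i-w^\star\|^2-\|v_T-w^\star\|^2\big|\lesssim D+i^2\|z_i-z^\star\|^2 .
\end{gathered}\tag{C.2}
$$

The proof of Lemma 2 has four steps. It uses a large universal constant $M$, fixed in Step 3. Until then, hidden constants depend on $M$ only where a subscript says so.

### Step 1. Construction of the weights

Put $h=M\sqrt S$ and define the functions

$$
\varepsilon(t)=\frac1h\sqrt{\frac{\beta(t)}{m(t)}},\qquad\delta=\frac1{t\varepsilon},\qquad r=\delta^{3/2}+\frac1{S\varepsilon}.
$$

Subscripts denote evaluation. The function $\varepsilon$ increases, while $\delta$ and $r$ decrease. Let $N$ be the least positive integer with $\delta_N\le1/M$. Since $\kappa\le S$,

$$
N\varepsilon_N\asymp M,\qquad N\ge M^2\sqrt S,\qquad N^3\ge\kappa S,\qquad N\lesssim_MS^{2/3}. \tag{C.3}
$$

Choose $C_3$, depending on $M$, so that $N\le S/2$. For $t\ge N/2$ we then have

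$$
\delta+r\lesssim\frac1M,\qquad r\ge\frac{M^2}{h^2\varepsilon}\ge M^2\varepsilon,\qquad\delta^2+\varepsilon+r^2\lesssim\frac r{\sqrt M}. \tag{C.4}
$$

Let $Y^\pm(t)=\exp\int_N^t(\pm1-r)\varepsilon$, and define in turn

$$
\begin{aligned}
B^\pm(t)&=h\,\beta^{1/4}m^{5/4}Y^\pm,&
\psi^\pm(t)&=\pm\frac{B^\pm(t)-B^\pm(t-1)}{\beta(t)},\\
\phi^\pm(t)&=\pm\frac{\psi^\pm(t+1)-\psi^\pm(t)}{m(t-1)},&
\theta^\pm(t)&=\pm\frac{m(t)m(t-1)}{\beta(t)}\big(\phi^\pm(t+1)-\phi^\pm(t)\big).
\end{aligned}
$$

To estimate these functions, write $x=O^*(b)$ if $|x^{(n)}(t)|\lesssim_nb(t)t^{-n}$ for every $n\ge0$. Suppose that $y=P(1+x)Y^\pm$, where $P$ is a positive constant times a product of fixed powers of $\beta$ and $m$, and $x=O^*(\delta+r)$. Since $1/t=\varepsilon\delta$,

$$\frac{y'}y=\pm\varepsilon\Big(1\mp r\pm\frac{P'}{P\varepsilon}+O^*(\delta^2+r^2)\Big),\qquad\frac{P'}{P\varepsilon}=O^*(\delta).$$

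Integrate this over a unit interval and exponentiate. Both the forward and the backward difference of $y$ take the form

$$
\pm\varepsilon y\Big(1\mp r\pm\frac{P'}{P\varepsilon}+O^*(\delta^2+\varepsilon+r^2)\Big). \tag{C.5}
$$

Put $A=\beta^{-1/4}m^{3/4}$, and note that $m(t-1)=m(t)(1+O^*(\varepsilon))$. Two applications of (C.5) give

$$\psi^\pm=AY^\pm\big(1+O^*(\delta+r)\big),\qquad\phi^\pm=(hA)^{-1}Y^\pm\big(1+O^*(\delta+r)\big).$$

In particular, these functions are positive for large $M$. Their amplitudes $A$ and $(hA)^{-1}$ have opposite logarithmic derivatives. The terms $P'/(P\varepsilon)$ therefore cancel to first order when (C.5) is applied to $\psi^\pm$ and then to $\phi^\pm$:

$$\theta^\pm=h^{-2}\psi^\pm\big(1\mp2r+O(\delta^2+\varepsilon+r^2)\big).$$

By (C.4), for large $M$ and $t\ge N$,

$$
\theta^+\le h^{-2}(1-r)\psi^+,\qquad\theta^-\ge h^{-2}(1+r)\psi^-. \tag{C.6}
$$

Since $r\varepsilon=\delta^{1/2}/t+1/S$ and $\delta(t)\le\delta_NN/t$, we also have

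$$
u:=\psi^+\psi^-\asymp m^{3/2}t^{-1/2}\exp(-2t/S)\qquad(t\ge N). \tag{C.7}
$$

For $i,j\ge N$, define the positive weights

$$
c_{ij}=\begin{cases}m_{i-1}\phi_i^-\,\beta_j\psi_j^+,&i\ge j,\\ m_{i-1}\phi_i^+\,\beta_j\psi_j^-,&i<j.\end{cases}
$$

With $\Psi_{ij}=\psi^-_{\max(i,j)}\psi^+_{\min(i,j)}$, they satisfy $c_{ij}\asymp\varepsilon_i\beta_j\Psi_{ij}$. They decay exponentially in $i+j$, while the iterates grow at most polynomially by Lemma 4. All sums below therefore converge absolutely.

### Step 2. Summation over pairs of iterates

Put $Z_{ij}=\|z_i-z_j\|^2$ and $W_{ij}=\|v_i-v_j\|^2$. Add (3) at step $i$ with $z=z_j$ to (4) at step $j$ with $w=w_i=v_i-p_i$. The term $L(z_j,w_i)$ cancels, leaving

$$
\frac{e_j}{\beta_j}+\frac{W_{ij}-W_{i,j-1}}{\beta_j}+\big[m_iZ_{ij}-(m_i-1)Z_{i-1,j}\big]+\frac{2\langle\Delta v_j,p_i\rangle}{\beta_j}\le\ell_j-\ell_i. \tag{C.8}
$$

Multiply by $c_{ij}$ and sum over $i,j\ge N$. Write

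$$\mathcal E=\sum_{j\ge N}u_jE_j,\qquad\mathcal Z=\sum_{i,j}\varepsilon_i^3\beta_i\beta_j\Psi_{ij}Z_{ij},\qquad\mathcal L=\sum_{i,j}c_{ij}(\ell_i-\ell_j).$$

We treat the four terms on the left of (C.8) in order. Boundary terms, which contain the index $N-1$, are collected afterwards.

*First term.* Telescoping gives $\sum_{i\ge j}c_{ij}=\beta_ju_j$. This term thus contributes at least $\sum_ju_je_j$.

*Second term.* Sum by parts in $j$. For $i>j$, the coefficient of $W_{ij}$ is $-m_{i-1}m_{j-1}\phi_i^-\phi_j^+$, and the coefficient of $W_{ji}$ is its negative. Since $W$ is symmetric and vanishes on the diagonal, only a boundary term remains.

*Third term.* Sum by parts in $i$, using $m_{i+1}-1=m_{i-1}$. For $i>j+1$, the combined coefficient of $Z_{ij}=Z_{ji}$ is

$$\beta_i\beta_j\big(\theta_i^-\psi_j^+-\psi_i^-\theta_j^+\big)\ge h^{-2}\beta_i\beta_j\Psi_{ij}(r_i+r_j)\ge M^2\beta_i\beta_j\Psi_{ij}(\varepsilon_i^3+\varepsilon_j^3),$$

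by (C.6) and (C.4). For $i=j+1$, the change of formula on the diagonal costs at most

$$m_ic_{ii}\|\Delta z_i\|^2\lesssim\frac{m_i\varepsilon_i}{\beta_i}u_iE_i=\frac{u_iE_i}{h^2\varepsilon_i}\lesssim\frac{u_iE_i}M .$$

This term thus contributes at least $M^2\mathcal Z-O(\mathcal E/M)$.

*Fourth term.* Summation by parts gives

$$\sum_ic_{ij}\beta_i\Delta z_i=\sum_i(\beta_ic_{ij}-\beta_{i+1}c_{i+1,j})(z_i-z_j)-\beta_Nc_{Nj}(z_{N-1}-z_j).$$

For $i=j-1$, the coefficient is $O(\varepsilon_j\beta_j^2u_j)$, which contributes $O(\varepsilon_ju_jE_j)$. For all other $i$, it is $O(\varepsilon_i^2\beta_i\beta_j\Psi_{ij})$. These indices contribute at most a constant times

$$\sum_{i,j}\varepsilon_i^2\beta_i\Psi_{ij}\sqrt{Z_{ij}E_j}\le M\mathcal Z+\frac1M\sum_j\frac{E_j}{\beta_j}\sum_i\varepsilon_i\beta_i\Psi_{ij}.$$

By (C.5), the successive differences of $\pm\beta\psi^\pm$ are comparable to $\varepsilon\beta\psi^\pm$. Telescoping on each side of $j$ shows that the inner sum is $O(\beta_ju_j)$. The fourth term is therefore $O(M\mathcal Z+\mathcal E/M)$.

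*Boundary terms.* Their absolute values sum to at most

$$\sum_i\frac{c_{iN}}{\beta_N}W_{i,N-1}+m_N\sum_jc_{Nj}Z_{N-1,j}+2\beta_N\sum_j\frac{c_{Nj}}{\beta_j}\|\Delta v_j\|\sqrt{Z_{N-1,j}} .$$

Lemma 4 gives $W_{j,N-1}+\|\Delta v_j\|^2\lesssim\beta_jG(j)$ and $Z_{N-1,j}\lesssim G(j)/m_N$. Also $\psi^-_j\le\psi^-_N\exp(-(j-N)/N)$, whereas $\beta$, $\varepsilon$ and $G$ grow at most like fixed powers of $j/N$. The boundary terms are thus $O_M(Nu_NG(N))$, which is $O_M(Su_N\rho^2)$ by (C.3).

For large $M$, the term $M^2\mathcal Z$ absorbs $O(M\mathcal Z)$. We have shown that

$$
\sum_{j\ge N}u_je_j\le O(\mathcal E/M)+O_M(Su_N\rho^2)+|\mathcal L|. \tag{C.9}
$$

### Step 3. Passing from $e_j$ to $E_j$

The logarithmic derivative of $\beta u$ is bounded above by $O(1/t)$, and $N^2\ge M^4\kappa$. For large $M$ and $i\ge N$, it follows that

$$u_{i+1}\le2u_i,\qquad\kappa\beta_{i+1}u_{i+1}\le(\kappa+\beta_i/2)\beta_iu_i .$$

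Multiply the inequality of Lemma 5 by $\beta_iu_i$ and sum over $i>N$. Together with $\|q_i\|^2\le e_i$, this gives

$$\mathcal E\lesssim\sum_{j\ge N}u_je_j+\beta_Nu_Nm_N\|\Delta z_N\|^2 .$$

The last term is $O(Nu_NG(N))$ by Lemma 4. We now fix $M$ large enough to absorb the first term on the right of (C.9), and obtain

$$
\mathcal E\lesssim Su_N\rho^2+|\mathcal L|. \tag{C.10}
$$

### Step 4. The Lagrangian terms

We have $\mathcal L=\sum_k(F_{k-1}-F_k)\ell_k$, where $F_k=0$ for $k\le N-1$ and, for $k\ge N-1$,

$$
F_k=\sum_{N\le j\le k<i}(c_{ij}-c_{ji})=\psi^-_{k+1}(B^+_k-B^+_{N-1})-B^-_k(\psi^+_{k+1}-\psi^+_N).
$$

The last expression defines a smooth function $F(t)$ for $t\ge N-1$. We claim that

$$
|F^{(n)}(t)|\lesssim S\,m^{5/2}\,t^{-3/2-n}\exp\Big(-\frac{3t}{2S}\Big),\qquad n=0,1,2. \tag{C.11}
$$

Indeed, both products $\psi^\mp(t+1)B^\pm(t)$ equal $hm^2Y^+Y^-(1+O^*(\delta+r))$, so their leading parts cancel. Their difference satisfies (C.11) because

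$$\delta+r\lesssim\delta(1+t/S),\qquad hm^2\delta\asymp Sm^{5/2}t^{-3/2},\qquad Y^+Y^-\asymp\exp(-2t/S),$$

and the logarithmic derivative of $Y^+Y^-$ is $O^*((1+t/S)/t)$.

The other two products have size $hm_N^2\asymp Sm_N^{5/2}N^{-3/2}$ at $t=N$. Their logarithmic derivatives are $O^*(\varepsilon)$ and at most $-M/(2N)$. Since $N\le S/2$, they satisfy (C.11) as well.

Take a smooth function $\xi$, supported in $[1,4]$, with $\sum_{t\in2^{\mathbb Z}}\xi(k/t)=1$ for $k>0$. For each power of two $t>N/4$, put

$$\nu_k=F_{k-1}\,\xi\big((k-1)/t\big)-F_k\,\xi(k/t),\qquad\mathcal L_t=\sum_k\nu_k\ell_k .$$

Then $\mathcal L=\sum_t\mathcal L_t$. The sequence $\nu$ is supported in $(t,4t]$ and sums to zero. By (C.11), its supremum and total variation are $O(\Gamma_t)$, where

$$\Gamma_t=S\,(m(t)/t)^{5/2}\exp\big(-3t/(2S)\big).$$

If $t\ge N$, we also have $|\nu_{k+1}-\nu_k|\lesssim\Gamma_t/t$. The positive and negative parts of $\nu$ obey the same bounds.

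Let $(\bar z,\bar w)\in\mathbb D\times\mathbb K^\circ$ and $\bar L=L(\bar z,\bar w)$. Put $X_k=m_k\|z_k-\bar z\|^2$, and let $J_k$ be $\|v_k-\bar w\|^2$ minus any constant. By (3) and (4),

$$
\begin{aligned}
\ell_k-2\bar L&\le X_{k-1}-X_k+2\big(L(\bar z,w_k)-\bar L\big),\\
2\bar L-\ell_k&\le(J_{k-1}-J_k)/\beta_k+2\big(\bar L-L(z_k,\bar w)\big).
\end{aligned}\tag{C.12}
$$

To bound $\pm\mathcal L_t$, multiply these inequalities by the positive and negative parts of $\pm\nu$, respectively, and sum by parts. We use two reference points.

*Reference $(z_0,w_0)$.* Lemma 4 gives $X_k+J_k/t\lesssim G(t)$. By (C.1), the last terms in (C.12) contribute at most a constant times

$$\Gamma_t\,t\rho\Big(\sqrt{tG(t)}/T+\sqrt{G(t)/m(t)}\Big)\lesssim\Gamma_tG(t).$$

Hence, for every $t$,

$$
|\mathcal L_t|\lesssim\Gamma_tG(t)\lesssim S\rho^2\,m(t)^{3/2}t^{-1/2}\exp(-t/S). \tag{C.13}
$$

*Reference $(z^\star,w^\star)$.* Suppose that $\max\{N,k_0\}\le t\le T/4$. The last terms in (C.12) are now nonpositive. Choose the constant so that $J_T=0$. By (C.2), summing over $t\le k\le4t$ gives $\sum X_k\lesssim D$ and $\sum|J_k|\lesssim tD$. Hence

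$$
|\mathcal L_t|\lesssim\Gamma_tD/t\lesssim SD/t. \tag{C.14}
$$

We now sum over the powers of two $t$.

- For $N/4<t<\max\{N,k_0\}$, (C.13) gives $O(Su_N\rho^2)$. Indeed, either there are $O(1)$ such terms, or $m\asymp\kappa$ and the terms decrease geometrically.
- For $\max\{N,k_0\}\le t\le T/4$, (C.14) gives $O(SD/\kappa)$.
- For $t>T/4$, (C.13) gives $O\big(S^2\rho^2\exp(-T/(8S))\big)$.

Finally, (C.7) and (C.3) give

$$\mathcal E\gtrsim S^2\min_{S/2\le i\le S}E_i,\qquad u_N\lesssim\kappa^{3/2}N^{-1/2}+N\lesssim\kappa^{4/3}S^{-1/6}+S^{2/3}.$$

Substituting these bounds into (C.10) proves (8). ∎

## Appendix D. Proof of Theorem 2

The next lemma adapts to varying step sizes the monotonicity of increments that is known for constant-step splitting methods [9].

**Lemma 6.** *There is a universal constant $C$ such that $E_{k'}\lesssim(k'/k)^CE_k$ whenever $k'\ge k\ge\max\{\kappa,C\}$.*

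*Proof.* For $i\ge\kappa$, the quantity $\tilde E_i=\|\Delta v_i\|^2+\beta_im_i\|\Delta z_i\|^2$ is comparable to $E_i$. Put $\gamma=\nabla f(z_i)-\nabla f(z_{i-1})$. Apply monotonicity to both inclusions in (A.1) at $i$ and $i+1$, and add:

$$
\Big\langle\frac{\Delta v_{i+1}}{\beta_{i+1}}-\frac{\Delta v_i}{\beta_i},\ \Delta v_{i+1}-p_{i+1}+p_i\Big\rangle+\langle m_{i+1}\Delta z_{i+1}-m_i\Delta z_i+\gamma,\ \Delta z_{i+1}\rangle\le0 .
$$

Write $\beta=\beta_{i+1}$, $m=m_{i+1}$ and $y=\Delta z_{i+1}-\Delta z_i$. Multiply by $2\beta$ and replace $\beta_i,m_i$ by $\beta,m$. The replacement causes an error $O((E_i+E_{i+1})/i)$. The resulting terms satisfy

$$
\begin{aligned}
2\langle\Delta v_{i+1}-\Delta v_i,\ \Delta v_{i+1}-\beta Hy\rangle&\ge\|\Delta v_{i+1}\|^2-\|\Delta v_i\|^2-\beta^2\|y\|^2,\\
2\beta m\langle y,\Delta z_{i+1}\rangle&=\beta m\big(\|\Delta z_{i+1}\|^2-\|\Delta z_i\|^2+\|y\|^2\big),\\
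2\beta\langle\gamma,\Delta z_{i+1}\rangle&\ge2\beta\big(\|\gamma\|^2/\kappa-\|\gamma\|\|y\|\big)\ge-\beta\kappa\|y\|^2/2 .
\end{aligned}
$$

The total coefficient of $\|y\|^2$ is nonnegative. Hence $\tilde E_{i+1}\le\tilde E_i+O((\tilde E_i+\tilde E_{i+1})/i)$, and the lemma follows by iteration. ∎

*Proof of Theorem 2.* Consider an epoch after the first. Put

$$R=\rho^2+\|z_0-z^\star\|^2,\qquad R^+=E_T+\|z_T-z^\star\|^2,$$

so that $R^+$ is the value of $R$ for the next epoch. Lemma 4 at $t=\kappa$ gives $\|z_i-z^\star\|^2\lesssim R$ for $i\le\kappa$. Summing (5) over $0\le i<k_0$, we obtain a universal constant $C_0$ with

$$
\|v_T-w^\star\|^2+D\le\|v_0-w^\star\|^2+C_0\kappa^2R. \tag{D.1}
$$

Take $S=T/\Lambda$, where $\Lambda\ge1$. Lemma 2, Lemma 6 and (C.2) give

$$
R^+\lesssim\Lambda^C\Big[\Big(\frac{\kappa^{4/3}}{S^{7/6}}+S^{-1/3}+\exp(-\Lambda/8)\Big)R+\frac\kappa S\cdot\frac D{\kappa^2}\Big].
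$$

First choose $\Lambda$ so that $\Lambda^C\exp(-\Lambda/8)$ is small. Then choose $C_2$ large. For $T\ge C_2\kappa^{8/7}$, the hypotheses of both lemmas hold and

$$
\kappa^2R^+\le\frac{\kappa^2R+D}{4C_0}. \tag{D.2}
$$

Let $\Phi=\|v_0-w^\star\|^2+2C_0\kappa^2R$, and let $\Phi^+$ be its value for the next epoch. Since $D\ge0$, (D.1) and (D.2) imply

$$
\Phi^+\le\Phi-\tfrac12C_0\kappa^2R\qquad\text{for every saddle point }(z^\star,w^\star). \tag{D.3}
$$

Thus $R$ is summable over the epochs, and the initial points of the epochs are bounded. By (A.3) and the closed graph of $\mathcal F$, their cluster points are saddle points. Taking one of them as $(z^\star,w^\star)$ in (D.3) gives $\Phi\to0$. By Lemma 4, every iterate of an epoch lies within $O_T(\rho)$ of its initial point. The whole sequence therefore converges.

Under metric subregularity, (A.3) shows that eventually $\min_{w^\star}\Phi\le cR$ for some $c$. By (D.3), $\min_{w^\star}\Phi$ then decays geometrically. So do $\rho$ and the displacement within each epoch, which proves R-linear convergence. ∎

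## Appendix E. Proof of Theorem 3

Let superscript $k$ denote the quantities of step $k$, formed with the counter $j_k$. Inequality (A.2) concerns a single step, so it holds for any sequence of counters. The coefficient $\beta_j(m_j-1)$ increases with $j$, and $j_{k+1}\le j_k+1$. Hence

$$
V^{k+1}+e^{k+1}+\tfrac12\big(j_k-\kappa+\tfrac32\big)\|z^k-z^\star\|^2\le V^k. \tag{E.1}
$$

This proves the summability claim. It also shows that $z^k\to z^\star$, that $e^k\to0$, and that $(v^k)$ is bounded.

Suppose that $j_k\not\to\infty$. Pass to a subsequence on which $j_k$ is bounded and $v^k$ converges. Along it $E^k\to0$, so the limit is a saddle point by (A.3). For this saddle point, $V^k\to0$ along the subsequence, and hence along the whole sequence by (E.1). Since $\|w^k-v^{k-1}\|^2\le e^k$, the iterates converge.

Finally, suppose that the counters are bounded and that metric subregularity holds. Put $\Phi_k=\min_{w^\star}V^k$. By (A.3) and (E.1), there are constants $c$ and $c'$ such that, for large $k$,

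$$
\Phi_{k+1}\le\Phi_k\le c\big(e^k+\|z^{k-1}-z^\star\|^2+\|z^k-z^\star\|^2\big)\le c'(\Phi_{k-1}-\Phi_{k+1}).
$$

Thus $\Phi_k$ decays geometrically, and so do the increments of the iterates. ∎
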